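\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\qs}{q^{\sharp}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\dv}{div}

\title[Sharp Newton differentiability for granular material accumulation]
{Sharp Newton Differentiability for a Model of Granular Material Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the control-to-state map of a penalized gradient-constrained model for piles of granular material. Arndt and Rautenberg proved that this map is Newton differentiable when the gradient in the penalty is replaced by a bounded operator, and left open the case of the gradient itself. We settle that case in every dimension. At all loads, the map is Newton differentiable into $H_0^1$ along a space of controls if and only if that space satisfies an equi-integrability condition; $L^2$ is admissible and $H^{-1}$ is not. We also find the optimal state space. For a homogeneous pile on a smooth domain of dimension $d\geq2$, and controls in $L^r$ with $r>d$ or $r=d=2$, Newton differentiability into $W_0^{1,q}$ holds exactly for $q$ below an explicit exponent. The negative statements exclude every possible Newton derivative.
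\end{abstract}

\maketitle

\section{Introduction}

A cohesionless granular material poured onto a surface forms a pile whose slope cannot exceed a critical value. In the stationary version of Prigozhin's model \cite{Pri} considered by Arndt and Rautenberg \cite{AR}, the height of the pile over a bounded open set $\Omega\subset\R^d$ is the solution $u\in K$ of
\begin{equation}\label{eq:VI}
\langle-\epsilon\Delta u-f,v-u\rangle\geq0
\quad\text{for all }v\in K:=\{v\in H_0^1(\Omega):|\nabla v|\leq\varphi\text{ a.e.}\}.
\end{equation}
Here $\epsilon>0$, and the critical slope $\varphi:\Omega\to[\nu,\infty)$, with $\nu>0$, is measurable. It is constant for a homogeneous pile. The load $f$ is the sum of the source of material and a term that comes from the supporting surface.

To steer the pile towards a target $u^d\in L^2(\Omega)$, one minimizes
\begin{equation}\label{eq:J}
J(u,f)=\frac12\int_\Omega|u-u^d|^2\dx+\lambda\|f\|_Z^2
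\end{equation}
over a control space $Z\subset H^{-1}(\Omega)$, where $\lambda>0$. As in \cite{AR}, the inequality \eqref{eq:VI} is replaced by the penalized equation
\begin{equation}\label{eq:reg}
E(u):=-\epsilon\Delta u-\gamma\dv P(\nabla u)=f,
\qquad P(\xi):=\min\{1,(|\xi|-\varphi)^+\}\frac{\xi}{|\xi|},
\end{equation}
with $\gamma>0$ and $P(0)=0$. We write $S=E^{-1}$ for the control-to-state map.

The abstract result \cite[Theorem 1]{AR} passes Newton differentiability from a strongly monotone operator to its inverse. In \cite[Theorem 2]{AR} it is applied to a modification of \eqref{eq:reg}, in which the gradient in the penalty is replaced by an operator $\mathrm D_\mu$ that is bounded on all $L^p$ spaces. The equation \eqref{eq:reg} itself is not covered. The reason is that nonsmooth superposition operators are Newton differentiable only with a loss of integrability \cite{Ulb}, and in \cite{AR} the penalty with the true gradient is differentiated only as a map from $H^1_0(\Omega)$ into $(W_0^{1,\infty}(\Omega))'$.

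In this paper we treat the true gradient and determine the spaces between which $S$ is Newton differentiable. There are three results.

First, Theorem \ref{thm:abstract} extends \cite[Theorem 1]{AR} to operators that are Newton differentiable only along certain sets of directions. It shows that $S:L^2(\Omega)\to H_0^1(\Omega)$ is Newton differentiable on every bounded open set, in every dimension.

Second, Theorem \ref{thm:controls} characterizes the admissible control spaces on Lipschitz domains. Let $q\geq2$ lie below the Meyers exponent; $q=2$ always does. Then $Z\ni h\mapsto S(f+h)\in W_0^{1,q}(\Omega)$ is Newton differentiable for all loads $f$ if and only if the unit ball of $Z$ does not concentrate in $W^{-1,q}(\Omega)$.

Third, Theorem \ref{thm:states} identifies the optimal state space. Let $d\geq2$, let $\varphi$ be constant and $\partial\Omega$ of class $C^{1,1}$, and let $r>d$ or $r=d=2$. Then $S:L^r(\Omega)\to W_0^{1,q}(\Omega)$ is Newton differentiable if and only if
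\begin{equation}\label{eq:qsharp}
q<\qs:=\frac{2\kappa}{\kappa-1},\qquad\kappa:=\sqrt{1+\gamma/\epsilon}.
\end{equation}

The closest earlier results concern related models. Higher integrability was used to bridge a norm gap by Betz and Meyer \cite{BM}, who proved Bouligand differentiability in static elastoplasticity, and by Wachsmuth \cite{Wac} for a smoothed quasilinear system. Christof and Wachsmuth \cite{CW} combined compact embeddings with directional derivatives to obtain Newton differentiability in the energy space for obstacle problems. Our positive results build on both ideas. The number $\qs$ is known as the critical exponent for planar linear equations with measurable coefficients \cite{AIS,Far,NPP}. To our knowledge, the characterization of the control spaces and the threshold for the nonlinear map $S$ are new.

The paper proceeds as follows. Section \ref{sec:abstract} contains the abstract results. Section \ref{sec:appl} applies them to \eqref{eq:reg} and characterizes the control spaces, and Section \ref{sec:states} deals with the state space. We finish with consequences for algorithms and with open questions.

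\section{Preliminaries and abstract results}\label{sec:abstract}

A map $\Phi:Z\to V$ between real normed spaces is \emph{Newton differentiable} if there is a map $G:Z\to\mathcal L(Z,V)$, called a Newton derivative, such that
\begin{equation}\label{eq:ND}
\|\Phi(f+h)-\Phi(f)-G(f+h)h\|_V=o(\|h\|_Z)\qquad\text{for every }f\in Z.
\end{equation}
As in the theorems of \cite{AR,CW}, the same $G$ serves at all points. This matters, since a Lipschitz map always satisfies \eqref{eq:ND} at one given point with a $G$ adapted to that point \cite{CNQ}.

We begin with a necessary condition in which $G$ does not appear. Second differences are denoted by
\[
\Lambda_h\Phi(f):=\Phi(f+2h)-2\Phi(f+h)+\Phi(f).
\]

\begin{lemma}\label{lem:second}
If $\Phi:Z\to V$ is Newton differentiable, then $\|\Lambda_h\Phi(f)\|_V=o(\|h\|_Z)$ for every $f\in Z$.
\end{lemma}

\begin{proof}
Fix $f$ and $\delta>0$. For $s\in[1,2]$ put $y(s)=(\Phi(f+sh)-\Phi(f))/s$ and $g(s)=G(f+sh)h$. If $\|h\|_Z$ is small, then \eqref{eq:ND} gives $\|y(s)-g(s)\|_V\leq\delta\|h\|_Z$ on $[1,2]$. For $t\in[1,2]$, \eqref{eq:ND} at the point $f+th$ gives $sy(s)-ty(t)=(s-t)g(s)+o(|s-t|)$, that is,
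\[
t\,(y(s)-y(t))=(s-t)(g(s)-y(s))+o(|s-t|)\qquad\text{as }s\to t.
\]
Thus $s\mapsto\|y(s)-y(1)\|_V$ is continuous, and its Dini derivatives are everywhere at most $\delta\|h\|_Z$. Hence $\|\Lambda_h\Phi(f)\|_V=2\|y(2)-y(1)\|_V\leq2\delta\|h\|_Z$.
\end{proof}

For the rest of this section, $X$ is a reflexive Banach space, $E:X\to X'$ is continuous, and $G_E:X\to\mathcal L(X,X')$. We assume that, for some $c>0$ and all $u,v\in X$,
\begin{equation}\label{eq:mono}
\langle E(u+v)-E(u),v\rangle\geq c\|v\|_X^2,\qquad\langle G_E(u)v,v\rangle\geq c\|v\|_X^2.
\end{equation}
By the Browder--Minty theorem, $S=E^{-1}$ and $G_S(f):=G_E(S(f))^{-1}$ exist, and both have Lipschitz constant $1/c$ as maps from $X'$ to $X$. Put
\[
R_E(u,z):=E(u+z)-E(u)-G_E(u+z)z .
\]
We say that $E$ is Newton differentiable at $u$ \emph{along} a set $\mathcal Q\subset X$ if $\sup_{v\in\mathcal Q}\|R_E(u,tv)\|_{X'}=o(t)$ as $t\downarrow0$. The usual notion corresponds to all bounded sets $\mathcal Q$.

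\begin{theorem}\label{thm:abstract}
Let $Z$ be continuously embedded in $X'$, let $f\in X'$ and $u=S(f)$, and set
\[
\mathcal Q=\{t^{-1}(S(f+th)-u):0<t\leq1,\ \|h\|_Z\leq1\}.
\]
Then $\|S(f+h)-S(f)-G_S(f+h)h\|_X=o(\|h\|_Z)$ in each of the following cases.
\begin{itemize}
\item[(a)] $E$ is Newton differentiable at $u$ along $\mathcal Q$.
\item[(b)] The embedding of $Z$ is compact, and $E$ is Lipschitz continuous, directionally differentiable at $u$, and Newton differentiable at $u$ along compact sets.
\end{itemize}
\end{theorem}

\begin{proof}
With $z=S(f+h)-u$ we have $E(u+z)-E(u)=h$, and so
\begin{equation}\label{eq:identity}
S(f+h)-S(f)-G_S(f+h)h=-G_E(u+z)^{-1}R_E(u,z).
\end{equation}
Since $z\in\|h\|_Z\mathcal Q$ for $0<\|h\|_Z\leq1$, this settles (a).

For (b) it suffices to show that $\mathcal Q$ is relatively compact. Let $v_j=t_j^{-1}(S(f+t_jh_j)-u)\in\mathcal Q$. Along a subsequence, $t_j\to t$ and $h_j\to h$ in $X'$. If $t>0$, then $v_j$ converges by continuity. Let $t=0$. The directional derivative $E'(u;\cdot)$ is Lipschitz continuous and strongly monotone, so $E'(u;w)=h$ for some $w\in X$. By \eqref{eq:mono},
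\[
c\|v_j-w\|_X\leq\|h_j-t_j^{-1}(E(u+t_jw)-E(u))\|_{X'}\to0.\qedhere
\]
\end{proof}

The set $\mathcal Q$ is always bounded, so case (a) contains \cite[Theorem 1]{AR}.

\section{Application to the sandpile control problem}\label{sec:appl}

From now on $X=H_0^1(\Omega)$ and $E$ is given by \eqref{eq:reg}. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|v\|_{1,q}=\|\nabla v\|_q$. The norm of $W^{-1,q}(\Omega)=(W_0^{1,q'}(\Omega))'$ is $\|h\|_{-1,q}=\min\{\|F\|_q:h=\dv F\}$. The dependence of $P$ on $x$ through $\varphi$ is suppressed. As in \cite{AR}, with $n=\xi/|\xi|$, let
\[
G_P(\xi):=\chi_{(0,1)}(|\xi|-\varphi)\,n\otimes n+\frac{\min\{1,(|\xi|-\varphi)^+\}}{|\xi|}\,(I-n\otimes n),\qquad G_P(0):=0.
\]
This matrix is symmetric, and $0\leq G_P\leq I$.

A set $\mathcal B\subset L^q(\Omega)^d$ is \emph{$q$-equi-integrable} if $\sup_{F\in\mathcal B}\|F\chi_{\{|F|>M\}}\|_q\to0$ as $M\to\infty$. Fix any $p\in(q,\infty]$. By Chebyshev's inequality, it is equivalent to require that, for every $\delta>0$, $\mathcal B$ lies within $L^q$-distance $\delta$ of a bounded subset of $L^p(\Omega)^d$. In particular, compact sets are $q$-equi-integrable.

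\begin{lemma}\label{lem:P}
The map $P:\R^d\to\R^d$ is $1$-Lipschitz and directionally differentiable. It is smooth with derivative $G_P$ where $|\xi|\notin\{\varphi,\varphi+1\}$, and $P'(\xi;\eta)=(n\cdot\eta)^+n$ where $|\xi|=\varphi$. If $\xi:\Omega\to\R^d$ is measurable and $\mathcal B$ is $q$-equi-integrable, then
\begin{equation}\label{eq:nem}
\sup_{F\in\mathcal B}\|P(\xi+tF)-P(\xi)-tG_P(\xi+tF)F\|_q=o(t).
\end{equation}
\end{lemma}

\begin{proof}
Near any $\xi\in\R^d$, $P$ is a continuous selection of at most two of the maps $0$, $(|\xi|-\varphi)n$ and $n$. The maps involved are smooth near $\xi$ and agree at $\xi$. At each nearby point, $P$ and $G_P$ are the value and the derivative of one and the same of them. This gives the pointwise assertions, and also
\[
\mathsf r(\xi,\eta):=|P(\xi+\eta)-P(\xi)-G_P(\xi+\eta)\eta|=o(|\eta|),\qquad\mathsf r(\xi,\eta)\leq2|\eta|.
\]
Let $t_j\downarrow0$ and $F_j\in\mathcal B$. For fixed $M$, the functions $t_j^{-1}\mathsf r(\xi,t_jF_j)\chi_{\{|F_j|\leq M\}}$ are bounded by $2M$ and tend to zero pointwise, hence in $L^q$. The remaining part has norm at most $2\|F_j\chi_{\{|F_j|>M\}}\|_q$. Letting $M\to\infty$ proves \eqref{eq:nem}.
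\end{proof}

Let $\M$ be the set of measurable symmetric matrix fields $A$ on $\Omega$ with $\epsilon I\leq A\leq(\epsilon+\gamma)I$, and let $L_A=-\dv(A\nabla\,\cdot\,):X\to X'$. The fields
\[
A[u]:=\epsilon I+\gamma G_P(\nabla u),\qquad A[u,v]:=\int_0^1A[u+s(v-u)]\,\mathrm ds
\]
belong to $\M$. Since a line meets a sphere in at most two points,
\begin{equation}\label{eq:secant}
E(v)-E(u)=L_{A[u,v]}(v-u).
\end{equation}
Thus \eqref{eq:mono} holds with $G_E(u)=L_{A[u]}$, and $w=G_S(f)h$ is the solution in $H_0^1(\Omega)$ of
\[
-\epsilon\Delta w-\gamma\dv\big(G_P(\nabla S(f))\nabla w\big)=h .
\]

For $2\leq p<\infty$, call a family $\mathcal A\subset\M$ \emph{$p$-regular} if there is $C$ such that $\|L_A^{-1}h\|_{1,p}\leq C\|h\|_{-1,p}$ for all $A\in\mathcal A$ and $h\in W^{-1,p}(\Omega)$. Every family is $2$-regular. By interpolation of the maps $F\mapsto\nabla L_A^{-1}\dv F$, a $p$-regular family is $q$-regular for $2\leq q\leq p$. The \emph{Meyers exponent} is
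\[
q_*:=\sup\{p:\M\text{ is $p$-regular}\}.
\]
On Lipschitz domains $q_*>2$ \cite{Mey,Gro}, and on an interval $q_*=\infty$ by direct integration. We show in Section \ref{sec:states} that $q_*=\qs$ on planar $C^1$ domains. If $\M$ is $p$-regular, then \eqref{eq:secant} gives
\begin{equation}\label{eq:lip}
\|S(f+h)-S(f)\|_{1,p}\leq C\|h\|_{-1,p}\qquad(f\in H^{-1}(\Omega),\ h\in W^{-1,p}(\Omega)),
\end{equation}
and $S$ maps $W^{-1,p}(\Omega)$ into $W_0^{1,p}(\Omega)$ because $S(0)=0$.

The relevant condition on the control space is the following.
\begin{itemize}
\item[$(\mathrm E_q)$] For every $\delta>0$ there is $M$ such that each $h\in Z$ with $\|h\|_Z\leq1$ can be written as $h=\dv(F_1+F_2)$ with $\|F_1\|_\infty\leq M$ and $\|F_2\|_q\leq\delta$.
\end{itemize}
It holds if $Z$ is compactly embedded in $W^{-1,q}(\Omega)$. It also holds if $Z$ is continuously embedded in $W^{-1,p}(\Omega)$ for some $p>q$.

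\begin{lemma}\label{lem:suff}
Let $2\leq q<p$ and let $Z$ satisfy $(\mathrm E_q)$. Let $f\in H^{-1}(\Omega)$, $u=S(f)$ and $u_h=S(f+h)$. If the family $\{A[u_h],A[u,u_h]:\|h\|_Z\leq\rho\}$ is $p$-regular for some $\rho>0$, then
\[
\|u_h-u-G_S(f+h)h\|_{1,q}=o(\|h\|_Z).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:secant}, $u_h-u=L_{A[u,u_h]}^{-1}h$. Decompose $h/\|h\|_Z$ as in $(\mathrm E_q)$. Then $\nabla(u_h-u)/\|h\|_Z$ is the sum of a field with $L^p$ norm at most $CM$ and a field with $L^q$ norm at most $C\delta$. These quotients therefore form a $q$-equi-integrable set, and \eqref{eq:nem} gives $\|R_E(u,u_h-u)\|_{-1,q}=o(\|h\|_Z)$. The claim follows from \eqref{eq:identity} and the $q$-regularity of the fields $A[u_h]$.
\end{proof}

For the converse we need two further lemmas. The first bounds second differences of $E$ by those of $S$. Infinite norms are allowed on the right-hand side.

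\begin{lemma}\label{lem:transfer}
Let $\M$ be $p$-regular and $2\leq q<\infty$. Let $u,z\in H_0^1(\Omega)$ and $h\in H^{-1}(\Omega)$, and put $f=E(u)$ and $\ell=E(u+z)-f-h$. Then, for all $\psi\in C_c^\infty(\Omega)$,
\[
|\langle\Lambda_zE(u),\psi\rangle|\leq C\|\Lambda_hS(f)\|_{1,q}\|\nabla\psi\|_{q'}+C\|\ell\|_{-1,p}\|\nabla\psi\|_{p'},
\]
where $C$ depends only on $\epsilon,\gamma,p$ and $\Omega$.
\end{lemma}

\begin{proof}
Let $y=S(f+h)-(u+z)=S(f+h)-S(f+h+\ell)$. By \eqref{eq:lip}, $\|y\|_{1,p}\leq C\|\ell\|_{-1,p}$. We have $S(f+2h)=u+2z+2y+\Lambda_hS(f)$. Hence, by \eqref{eq:secant}, there is $A\in\M$ with
\[
\Lambda_zE(u)=E(u+2z)-(f+2h)-2\ell=-L_A\big(2y+\Lambda_hS(f)\big)-2\ell .
\]
H\"older's inequality completes the proof.
\end{proof}

The second lets us prescribe the gradient of a state outside a small set. It is a weighted Sobolev form of Alberti's theorem \cite{Alb}, and the proof follows his.

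\begin{lemma}\label{lem:alberti}
Let $O\subset\R^d$ be bounded and open, $1<q<\infty$, $F\in L^q(O)^d$ and $0<\eta<1$. Let $\mathfrak m$ be a finite, absolutely continuous measure on $O$. Then there is $\zeta\in W_0^{1,q}(O)$ with
\[
\|\nabla\zeta\|_q\leq C_d\,\eta^{-1}\|F\|_q,\qquad\mathfrak m(\{\nabla\zeta\neq F\})\leq\eta\,\mathfrak m(O),
\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Take a cutoff $\phi\in C_c^\infty((0,1)^d)$ with $|\nabla\phi|\leq C/\eta$ that equals $1$ on a subcube of volume $1-\eta/2$. Consider the cubes $Q=x_Q+(0,s)^d\subset O$ with $x_Q\in s\mathbb Z^d$. Let $F_Q$ be the mean of $F$ on $Q$, and set
\[
\zeta^s(x)=\sum_Q\phi\Big(\frac{x-x_Q}{s}\Big)F_Q\cdot(x-x_Q).
\]
By Jensen's inequality, $\|\nabla\zeta^s\|_q\leq C\eta^{-1}\|F\|_q$. Let $W^s$ be the complement in $O$ of the rescaled subcubes. As $s\to0$, periodic averaging gives $\mathfrak m(W^s)\to\frac\eta2\mathfrak m(O)$. Also $\|F-\nabla\zeta^s\|_{L^q(O\setminus W^s)}\to0$, because $\nabla\zeta^s=F_Q$ on the subcube of $Q$.

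Put $F_1=F$ and apply this step successively to $F_j$, with $2^{-j}\eta$ in place of $\eta$. We obtain $\zeta_j$ and $W_j$ such that $\|\nabla\zeta_j\|_q\leq C2^j\eta^{-1}\|F_j\|_q$ and $\mathfrak m(W_j)\leq2^{-j}\eta\,\mathfrak m(O)$, and such that $F_{j+1}:=(F_j-\nabla\zeta_j)\chi_{O\setminus W_j}$ has norm at most $4^{-j}\|F\|_q$. The series $\zeta=\sum_j\zeta_j$ converges with the stated bound, and $\nabla\zeta=F$ a.e.\ outside $\bigcup_jW_j$.
\end{proof}

We shall also use oscillating test functions. For $\vartheta\in C_c^\infty(\Omega)$ and an index $i$, put $\psi_N=N^{-1}\vartheta\sin(Nx_i)$ and $H_N=\{\cos(Nx_i)>0\}$. Then $\nabla\psi_N=\vartheta\cos(Nx_i)e_i+O(1/N)$. Since $\cos^+$ has mean $1/\pi$, for $F\in L^1(\Omega)^d$ and $s\geq1$ we have, as $N\to\infty$,
\begin{equation}\label{eq:osc}
\begin{gathered}
\int_\Omega F\cdot\nabla\psi_N\dx\to0,\qquad
\int_{\Omega\cap H_N}F\cdot\nabla\psi_N\dx\to\frac1\pi\int_\Omega(F\cdot e_i)\,\vartheta\dx,\\
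\limsup\|\nabla\psi_N\|_s\leq\|\vartheta\|_s .
\end{gathered}
\end{equation}

We can now characterize the admissible control spaces.

\begin{theorem}\label{thm:controls}
Let $\Omega$ be a bounded Lipschitz domain, $2\leq q<q_*$ and $\varphi\in L^q(\Omega)$. For a normed space $Z$ continuously embedded in $W^{-1,q}(\Omega)$, the following are equivalent.
\begin{itemize}
\item[(a)] $Z$ satisfies $(\mathrm E_q)$.
\item[(b)] For every $f\in W^{-1,q}(\Omega)$, the map $Z\ni h\mapsto S(f+h)\in W_0^{1,q}(\Omega)$ is Newton differentiable with Newton derivative $h\mapsto G_S(f+h)$.
\item[(c)] For every $f\in W^{-1,q}(\Omega)$, this map has some Newton derivative.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:suff} with $q<p<q_*$ shows that (a) implies (b), and (b) clearly implies (c). Assume (c) and fix $\delta\in(0,1)$. Below, $C$ depends only on $\epsilon,\gamma,q,\Omega$ and the embedding constant of $Z$.

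\emph{Step 1: a ball of states with a uniform bound.} By \eqref{eq:lip}, the sets
\[
\mathcal F_m=\{f\in W^{-1,q}(\Omega):\|\Lambda_hS(f)\|_{1,q}\leq\delta\|h\|_Z\text{ whenever }\|h\|_Z\leq1/m\},\qquad m\in\mathbb N,
\]
are closed. By Lemma \ref{lem:second} they cover $W^{-1,q}(\Omega)$, so one of them has an interior point by Baire's theorem. The map $E:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is continuous and onto. Hence there are $m$, $\bar u\in W_0^{1,q}(\Omega)$ and $\rho>0$ such that
\begin{equation}\label{eq:ball}
E(u)\in\mathcal F_m\qquad\text{whenever }\|u-\bar u\|_{1,q}<2\rho.
\end{equation}
For all but countably many $s>0$, we have $s|\nabla\bar u|\notin\{\varphi,\varphi+1\}$ a.e. Replacing $\bar u$ by $s\bar u$ with $s$ near $1$, and decreasing $\rho$, we may assume that $|\nabla\bar u|\notin\{\varphi,\varphi+1\}$ a.e. Choose $\tau>0$ such that
\begin{equation}\label{eq:tau}
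C_d\,\delta^{-q}\,\big\||\nabla\bar u|+\varphi\big\|_{L^q(U)}<\rho\qquad\text{whenever }|U|\leq\tau .
\end{equation}

\emph{Step 2: inserting the critical slope.} Let $\|h\|_Z\leq1$, and let $T\subset U\subset\Omega$ be measurable with $|U|\leq\tau$. Set
\[
A_U=\epsilon I+\gamma\chi_{\Omega\setminus U}G_P(\nabla\bar u),\qquad w=L_{A_U}^{-1}h .
\]
Then $\|\nabla w\|_q\leq C$, and $w$ does not depend on $T$. Define
\[
\Xi=\begin{cases}
\nabla\bar u&\text{on }\Omega\setminus U,\\
\varphi\,\nabla w/|\nabla w|&\text{on }T\cap\{\nabla w\neq0\},\\
0&\text{elsewhere in }U.
\end{cases}
\]
Apply Lemma \ref{lem:alberti} with $F=\Xi-\nabla\bar u$, $\eta=\delta^q$ and $\mathrm d\mathfrak m=|\nabla w|^q\dx$, and let $u=\bar u+\zeta$. By \eqref{eq:tau}, $\|u-\bar u\|_{1,q}<\rho$. Moreover, $\nabla u=\Xi$ outside a set $W$ with $\|\nabla w\|_{L^q(W)}\leq C\delta$. Almost everywhere outside $W$, as $t\downarrow0$,
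\begin{align*}
t^{-1}\big(P(\nabla u)-P(\nabla u-t\nabla w)\big)&\to\chi_{\Omega\setminus U}G_P(\nabla\bar u)\nabla w,\\
t^{-1}\big(P(\nabla u+t\nabla w)-2P(\nabla u)+P(\nabla u-t\nabla w)\big)&\to\chi_T\nabla w .
\end{align*}
Both quotients are bounded by $2|\nabla w|$ on all of $\Omega$. Put $\ell_t=E(u)-E(u-tw)-th$. Dominated convergence gives, for $\psi\in C_c^\infty(\Omega)$,
\begin{gather*}
\limsup_{t\downarrow0}t^{-1}\|\ell_t\|_{-1,q}\leq C\delta,\\
\limsup_{t\downarrow0}\Big|t^{-1}\langle\Lambda_{tw}E(u-tw),\psi\rangle-\gamma\int_T\nabla w\cdot\nabla\psi\dx\Big|\leq C\delta\|\nabla\psi\|_{q'} .
\end{gather*}
For small $t$, \eqref{eq:ball} gives $\|\Lambda_{th}S(E(u-tw))\|_{1,q}\leq\delta t$. Lemma \ref{lem:transfer} with $p=q$, applied to $u-tw$, $tw$ and $th$, now yields
\begin{equation}\label{eq:T}
\Big|\int_T\nabla w\cdot\nabla\psi\dx\Big|\leq C\delta\|\nabla\psi\|_{q'}
\qquad\text{for all measurable }T\subset U\text{ and all }\psi\in C_c^\infty(\Omega).
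\end{equation}

\emph{Step 3: conclusion.} Take $T=U\cap H_N$ and $\psi=\psi_N$ in \eqref{eq:T}. By \eqref{eq:osc}, $|\int_U\vartheta\,\partial_iw\dx|\leq C\delta\|\vartheta\|_{q'}$ for all $\vartheta$ and $i$. Thus $\|\nabla w\|_{L^q(U)}\leq C\delta$. The function $\bar w=L_{A[\bar u]}^{-1}h$ does not depend on $U$, and
\[
L_{A[\bar u]}(\bar w-w)=\gamma\dv\big(\chi_UG_P(\nabla\bar u)\nabla w\big).
\]
It follows that $\|\bar w-w\|_{1,q}\leq C\delta$, and so $\|\nabla\bar w\|_{L^q(U)}\leq C\delta$ whenever $|U|\leq\tau$. Since $\|\nabla\bar w\|_q\leq C$, we may take $U=\{|\nabla\bar w|>C\tau^{-1/q}\}$. Splitting the field in $h=-\dv(A[\bar u]\nabla\bar w)$ into its parts on $\Omega\setminus U$ and on $U$ gives the decomposition in $(\mathrm E_q)$, with $C\delta$ in place of $\delta$. As $\tau$ is independent of $h$, and $C$ is independent of $\delta$, (a) follows.
\end{proof}

For the energy space we obtain the following answer to the question left in \cite{AR}.

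\begin{corollary}\label{cor:energy}
\begin{itemize}
\item[(i)] Let $\Omega$ be any bounded open set and let $Z$ be compactly embedded in $H^{-1}(\Omega)$, for instance $Z=L^r(\Omega)$ with $r>\max\{1,2d/(d+2)\}$. Then $S:Z\to H_0^1(\Omega)$ is Newton differentiable with Newton derivative $G_S$.
\item[(ii)] Let $\Omega$ be Lipschitz, $\varphi\in L^2(\Omega)$ and $2\leq p<\infty$. Then $S:W^{-1,p}(\Omega)\to H_0^1(\Omega)$ is Newton differentiable if and only if $p>2$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:P} and dominated convergence, $E$ satisfies the hypotheses of Theorem \ref{thm:abstract}(b) at every $u$. This gives (i).

Part (ii) follows from Theorem \ref{thm:controls} once we know that $H^{-1}(\Omega)$ violates $(\mathrm E_2)$. Take $v_j\in C_c^\infty(\Omega)$ with $\|\nabla v_j\|_2=1$ and $|\operatorname{supp}v_j|\to0$. Testing a decomposition of $h=-\Delta v_j$ with $v_j$ would give $1\leq M\|\nabla v_j\|_1+\delta$. This fails for $\delta<1$ and large $j$.
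\end{proof}

\section{The optimal state space}\label{sec:states}

In this section $d\geq2$. With $\kappa$ as in \eqref{eq:qsharp}, put $k=(\kappa-1)/(\kappa+1)$, so that $\qs=1+1/k$. We use two results on singular integrals.
\begin{itemize}
\item[(R1)] For $2\leq p<\infty$ and every $d\geq2$, the Fourier multiplier $\mathsf T$ with symbol $2\xi_1^2/|\xi|^2-1$ has norm $p-1$ on $L^p(\R^d)$ \cite[Theorem 3.1]{GMS}. The upper bound goes back to \cite{VN,BMH}.
\item[(R2)] Let $\mathsf B$ be the Beurling transform on $\mathbb C$, let $\|\mu\|_\infty\leq k$ and $2\leq p<1+1/k$. Then $\|g\|_p\leq C(k,p)\|g-\mu\mathsf Bg\|_p$ for all $g\in L^p(\mathbb C)$; see \cite{AIS} and \cite[Chapter 14]{AIM}. This also follows from the recent determination of the norm of $\mathsf B$ in \cite{Aga}.
\end{itemize}
We also use that $\Delta:W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ is an isomorphism for $1<p<\infty$ on bounded $C^1$ domains \cite{JK}.

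The jump of $G_P$ across the spheres $|\xi|\in\{\varphi,\varphi+1\}$ has rank one. This is what makes the exponent $\qs$ accessible in every dimension, and it suggests the following model classes. Let $e$ be a unit vector. For $d\geq3$, let $\mathcal N_e$ consist of the fields
\[
a(x)\,e\otimes e+\beta\,(I-e\otimes e)\qquad\text{on }\R^d,
\]
where $a$ is measurable, $\beta$ is constant, and both take values in $[\epsilon,\epsilon+\gamma]$. For $d=2$, let $\mathcal N_e$ consist of all measurable symmetric fields on $\R^2$ with spectrum in $[\epsilon,\epsilon+\gamma]$.

\begin{lemma}\label{lem:model}
Let $2\leq p<\qs$. There is $C_0=C_0(\epsilon,\gamma,p,d)$ such that $\|\nabla v\|_p\leq C_0\|F\|_p$ whenever $A\in\mathcal N_e$, $v\in W^{1,p}(\R^d)$ has compact support, $F\in L^p(\R^d)^d$, and $\dv(A\nabla v)=\dv F$.
\end{lemma}

\begin{proof}
After division by $\epsilon\kappa$, the spectrum of $A$ lies in $[1/\kappa,\kappa]$. For $a$ in this interval, $|1-a|\leq k(1+a)$.

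Let $d\geq3$. By a rotation, and a dilation of the variables $x_2,\dots,x_d$ by $\sqrt\beta$, we may assume that $e=e_1$ and $\beta=1$. With $g=\partial_1v$, the equation reads $\Delta v=\dv(F+(1-a)ge_1)$. Hence
\begin{equation}\label{eq:Pi}
\nabla v=\Pi\big(F+(1-a)ge_1\big),
\end{equation}
where $\Pi$ is the multiplier with symbol $\xi\otimes\xi/|\xi|^2$, which is bounded on $L^p$. Since $\Pi_{11}=(I+\mathsf T)/2$, the first component of \eqref{eq:Pi} is
\[
(1+a)g=2(\Pi F)_1+\mathsf T\big((1-a)g\big).
\]
By (R1), $\|(1+a)g\|_p\leq C\|F\|_p+k(p-1)\|(1+a)g\|_p$, and $k(p-1)<1$. This bounds $g$, and then \eqref{eq:Pi} bounds $\nabla v$.

For $d=2$ we use the classical reduction to a Beltrami inequality. Identify $\R^2$ with $\mathbb C$. The map $g\mapsto\overline{\mathsf Bg}$ fixes gradients and changes the sign of divergence-free fields. Put $Y=A\nabla v-F$ and $g=\nabla v-Y$. Then $\overline{\mathsf Bg}=\nabla v+Y$, and
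\[
|g|\leq|(I-A)\nabla v|+|F|\leq k|(I+A)\nabla v|+|F|\leq k|\mathsf Bg|+2|F|.
\]
So $|g-\mu\mathsf Bg|\leq2|F|$ for some measurable $\mu$ with $|\mu|\leq k$. The estimate follows from (R2) and $2\nabla v=g+\overline{\mathsf Bg}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\partial\Omega$ be of class $C^1$, let $2<p<\qs$, and put $\sigma_0=1/(4C_0)$. Let $\mathcal A\subset\M$. Suppose that each $x_0\in\overline\Omega$ has a neighborhood $V$ and a unit vector $e$, normal to $\partial\Omega$ if $x_0\in\partial\Omega$, such that every $A\in\mathcal A$ is within $\sigma_0$ of an element of $\mathcal N_e$ in $L^\infty(V\cap\Omega)$. Then $\mathcal A$ is $p$-regular. In particular, $q_*\geq\qs$ if $d=2$.
\end{lemma}

\begin{proof}
By absorption, Lemma \ref{lem:model} holds with constant $2C_0$ for fields within $2\sigma_0$ of $\mathcal N_e$. Shrink the neighborhoods of interior points to balls in $\Omega$. At a boundary point choose coordinates with $x_0=0$ and $e=e_1$, in which $\Omega$ is locally $\{x_1>\phi(x')\}$ with $\nabla\phi(0)=0$. Shrink $V$ so that, after the change of variables $x\mapsto(x_1-\phi(x'),x')$, the transformed coefficients are within $2\sigma_0$ of $\mathcal N_{e_1}$. Take a finite subcover and a subordinate smooth partition of unity.

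Let $v\in W_0^{1,p}(\Omega)$, $A\in\mathcal A$, and let $\zeta$ belong to the partition. We have
\[
L_A(\zeta v)=\zeta L_Av-A\nabla v\cdot\nabla\zeta-\dv(vA\nabla\zeta).
\]
With $s=\max\{2,dp/(d+p)\}<p$, the Sobolev embeddings give
\[
\|L_A(\zeta v)\|_{-1,p}\leq C(\|L_Av\|_{-1,p}+\|\nabla v\|_s).
\]
We claim that $\|\nabla(\zeta v)\|_p\leq C\|L_A(\zeta v)\|_{-1,p}$. Let $\psi\in C_c^\infty(\R^d)$. On an interior ball, subtract from $\psi$ its mean over the ball, and multiply by a cutoff equal to $1$ near $\operatorname{supp}\zeta$. Poincar\'e's inequality gives
\[
\Big|\int A\nabla(\zeta v)\cdot\nabla\psi\dx\Big|\leq C\|L_A(\zeta v)\|_{-1,p}\|\nabla\psi\|_{p'}.
\]
By the Hahn--Banach theorem, $\dv(A\nabla(\zeta v))=\dv F$ on $\R^d$ with $\|F\|_p\leq C\|L_A(\zeta v)\|_{-1,p}$. Extend $A$ outside the ball by the model field; then the claim follows. On a boundary patch, flatten the boundary, and let $R$ be the reflection in $\{x_1=0\}$. Extend $\zeta v$ oddly, and extend the coefficients by $RA(Rx)R$; this extension preserves $\mathcal N_{e_1}$. The same argument applies, with the test function $\psi-\psi\circ R$, which vanishes on $\{x_1=0\}$.

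Sum over the partition, interpolate $L^s$ between $L^2$ and $L^p$, and use $\|\nabla v\|_2\leq C\|L_Av\|_{-1,p}$. This gives the a priori estimate $\|v\|_{1,p}\leq C\|L_Av\|_{-1,p}$. It holds with the same constant for $(1-t)\epsilon I+tA$, $0\leq t\leq1$, since these fields satisfy the same hypothesis. For $t=0$ the operator is an isomorphism from $W_0^{1,p}(\Omega)$ onto $W^{-1,p}(\Omega)$. The method of continuity finishes the proof.
\end{proof}

We turn to exponents $q\geq\qs$. The next lemma rests on a staircase laminate, a device due to Faraco \cite{Far}. Planar linear two-phase equations, including those with the anisotropic phases that occur here, were treated by this method in \cite{NPP}.

A \emph{laminate of finite order} is obtained from a Dirac mass on $\R^{2\times d}$ by finitely many splittings of an atom into two atoms with the same barycenter and a rank-one difference. Let $\sum_j\alpha_j\delta_{X_j}$ be such a laminate, with barycenter $X$, and let $Q$ be a cube. By \cite[Lemma 3.2]{MS}, for every small $\sigma'>0$ there is a Lipschitz map $Q\to\R^2$, equal to $Xx$ on $\partial Q$, whose gradient is within $\sigma'$ of $X_j$ on disjoint sets $Q_j$ of measure $\alpha_j|Q|$.

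\begin{lemma}\label{lem:laminate}
Let $B\subset\Omega$ be a ball and $\qs\leq q<\infty$. There is $h\in C_c^\infty(B)\setminus\{0\}$ with the following property. For every $M$ there is $L$ such that, for every $\sigma>0$, there are a Lipschitz function $w$ with compact support in $B$ and a measurable $\theta:B\to[0,1]$ for which $g=\partial_1w$ and $T=\{\theta=0,\ g>0\}$ satisfy
\[
\|g\|_\infty\leq L,\qquad\|g\|_{L^q(T)}\geq M,\qquad\|-\epsilon\Delta w-\gamma\partial_1(\theta g)-h\|_{-1,2}\leq\sigma .
\]
\end{lemma}

\begin{proof}
Take $w_0\in C_c^\infty(B)$ with $w_0=x_1$ on a cube $Q\Subset B$. Define $\theta_0\in(0,1)$ by $\epsilon+\gamma\theta_0=\epsilon\kappa$, and put $h=-\epsilon\Delta w_0-\gamma\theta_0\partial_1^2w_0$.

Write $[a,b]$ for the $2\times d$ matrix with rows $ae_1^T$ and $be_2^T$. For $1<s<\kappa$ we have the rank-one splittings
\begin{align*}
[1,1]&=(1-\alpha)[1/\kappa,1]+\alpha[s,1],&\alpha&=\frac{\kappa-1}{\kappa s-1},\\
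[s,1]&=(1-\alpha')[s,s/\kappa]+\alpha'[s,s],&\alpha'&=\frac{\kappa-s}{s(\kappa-1)}.
\end{align*}
Repeat them on $[s,s]=s[1,1]$, and so on, $N$ times in all. The result is a laminate with barycenter $[1,1]$ whose atoms $[a_j,b_j]$ satisfy $b_j/a_j\in\{1/\kappa,1,\kappa\}$. The atoms with ratio $1/\kappa$ are $s^{i+1}[1,1/\kappa]$ for $0\leq i<N$. Their weights are $\alpha(1-\alpha')\varrho^i$, where
\[
\varrho=\alpha\alpha'=\frac{\kappa-s}{s(\kappa s-1)},\qquad\alpha(1-\alpha')=\frac{\kappa(s-1)}{s(\kappa s-1)}.
\]
At $s=1$ we have $\varrho=1$ and $(\log\varrho)'=-\frac1{\kappa-1}-1-\frac\kappa{\kappa-1}=-\qs$. Hence $\log(\varrho s^{\qs})=O((s-1)^2)$. Take $N=\lceil(s-1)^{-2}\rceil$. Then, for some $c>0$ and all $s$ near $1$,
\begin{equation}\label{eq:moment}
\sum_{i=0}^{N-1}\alpha(1-\alpha')\varrho^is^{(i+1)q}\geq\alpha(1-\alpha')\sum_{i=0}^{N-1}(\varrho s^{\qs})^i\geq\frac c{s-1}.
\end{equation}
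Fix $s$ so that $c/(s-1)\geq(2M)^q/|Q|$.

Let $(w,v):Q\to\R^2$ realize this laminate with accuracy $\sigma'\leq1/2$. Define $\theta$ on $Q_j$ by $\epsilon+\gamma\theta=\epsilon\kappa\,b_j/a_j$, so that $\theta\in\{0,\theta_0,1\}$. Outside $Q$ put $w=w_0$, $v=x_2$ and $\theta=\theta_0$. Then $g$ is bounded independently of $\sigma'$. Where $\theta=0$ we have $g\geq a_j/2$, so \eqref{eq:moment} gives $\|g\|_{L^q(T)}\geq M$. Finally,
\[
(\epsilon\nabla w+\gamma\theta ge_1)-(\epsilon\nabla w_0+\gamma\theta_0\partial_1w_0\,e_1)=\epsilon\kappa\big((\partial_2v-1)e_1-\partial_1v\,e_2\big)+O(\sigma')
\]
uniformly in $B$. The first term on the right is divergence free. The last estimate of the lemma therefore holds for small $\sigma'$.
\end{proof}

The next step turns this linear example into large second differences of $S$.

\begin{lemma}\label{lem:obstruction}
Let $\varphi$ be constant, and let $B$, $q$ and $h$ be as in Lemma \ref{lem:laminate}. For every $M'$ there are $\omega\in C_c^\infty(B)$ and $t_0>0$ such that
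\[
\|\Lambda_{th}S(E(u))\|_{1,q}\geq M't
\]
whenever $0<t\leq t_0$, $u\in H_0^1(\Omega)$, and $\nabla u=\varphi e_1+t\nabla\omega$ in $B$.
\end{lemma}

\begin{proof}
Let $M\geq1$, take $L$ from Lemma \ref{lem:laminate}, and put $L'=|B|^{1/2}L^{q-1}$. Choose $w,\theta,g,T$ for $\sigma=1/L'$. The function $\vartheta_0=(\chi_Tg/\|g\|_{L^q(T)})^{q-1}$ satisfies $\|\vartheta_0\|_{q'}=1$, $\|\vartheta_0\|_2\leq L'$ and $\int_Tg\vartheta_0\dx\geq M$. Approximating it in $L^2$, we find $\vartheta\in C_c^\infty(B)$ with
\[
\|\vartheta\|_{q'}<2,\qquad\|\vartheta\|_2<2L',\qquad\frac1\pi\int_Tg\vartheta\dx>\frac M4 .
\]
Let $\psi_N$ and $H_N$ be as in \eqref{eq:osc}, with $i=1$. For measurable $m:B\to\R$ define
\[
\Gamma_1(m)=m^+-(m-g)^+,\qquad\Gamma_2(m)=(m+g)^+-2m^++(m-g)^+=(|g|-|m|)^+.
\]
Both expressions are Lipschitz in $m$ and bounded in modulus by $|g|$. Let
\[
m_0=\theta g^+-(1-\theta)(-g)^+,\qquad m_N=m_0-g\chi_{T\setminus H_N}.
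\]
Checking the signs of $g$, and using that $m_0=0$ on $T$, we find
\[
\Gamma_1(m_N)=\theta g,\qquad\Gamma_2(m_N)=\chi_{B\setminus T}\Gamma_2(m_0)+g\chi_{T\cap H_N}.
\]
By \eqref{eq:osc} we can fix $N$ such that $\psi=\psi_N$ satisfies $\|\nabla\psi\|_{q'}<2$, $\|\nabla\psi\|_2<2L'$ and $\int_B\Gamma_2(m_N)\partial_1\psi\dx>M/4$.

Apply Lemma \ref{lem:alberti} on $B$, with Lebesgue measure and $F=(m_N-g)e_1$. By density, there are functions $\omega\in C_c^\infty(B)$ for which $m:=\partial_1\omega+g$ is arbitrarily close to $m_N$ in measure. Fix one with
\[
\gamma\|\Gamma_1(m)-\theta g\|_2<\sigma,\qquad\int_B\Gamma_2(m)\partial_1\psi\dx>\frac M4 .
\]
By Lemma \ref{lem:P}, for $j=0,1,2$ and $t\downarrow0$,
\[
t^{-1}P(\varphi e_1+t\nabla\omega+jt\nabla w)\to(m+(j-1)g)^+e_1\qquad\text{in }L^2(B)^d.
\]
Since $w$ is supported in $B$, there is $t_0>0$ such that all $t$ and $u$ as in the statement satisfy
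\[
\|E(u+tw)-E(u)-th\|_{-1,2}\leq3\sigma t,\qquad\langle\Lambda_{tw}E(u),\psi\rangle\geq\gamma Mt/4 .
\]
Lemma \ref{lem:transfer} with $p=2$ gives $\gamma Mt/4\leq2C\|\Lambda_{th}S(E(u))\|_{1,q}+6Ct$. As $C$ does not depend on $M$, it suffices to take $M$ large.
\end{proof}

\begin{theorem}\label{thm:states}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded $C^{1,1}$ domain and let $\varphi$ be constant. Let $d<r\leq\infty$ or $r=d=2$, and let $2\leq q<\infty$. Then $S$ maps $L^r(\Omega)$ into $W_0^{1,q}(\Omega)$, and it is Newton differentiable between these spaces if and only if
\[
q<\qs=\frac{2\sqrt{\epsilon+\gamma}}{\sqrt{\epsilon+\gamma}-\sqrt\epsilon}.
\]
In that case $G_S$ is a Newton derivative.
\end{theorem}

\begin{proof}
The space $L^r(\Omega)$ embeds in $W^{-1,p}(\Omega)$ for every finite $p$, so it satisfies $(\mathrm E_q)$. Since $|P|\leq1$, the identity $-\epsilon\Delta u=f+\gamma\dv P(\nabla u)$ shows that $u=S(f)$ lies in $W_0^{1,p}(\Omega)$ for every finite $p$.

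\emph{The case $q<\qs$.} Fix $p\in(q,\qs)$. For $d=2$ the result follows from Lemmas \ref{lem:suff} and \ref{lem:local}. Let $d\geq3$; we may assume $d<r<\infty$.

We first note that $S$ maps bounded subsets of $L^r(\Omega)$ to relatively compact subsets of $C^1(\overline\Omega)$. Using the Newtonian potential, write $f=\dv F$ with $F$ bounded in $C^{0,1-d/r}(\overline\Omega)^d$. Let $P_j$ be radial mollifications of $P$, so that $P_j(0)=0$, $|P_j|\leq1$, $0\leq DP_j\leq I$ and $P_j\to P$ uniformly. The solutions $v_j\in H_0^1(\Omega)$ of
\[
\dv(\epsilon\nabla v_j+\gamma P_j(\nabla v_j)+F)=0
\]
converge to $S(f)$ in $H_0^1(\Omega)$, and they are uniformly bounded by the argument of the first paragraph. By \cite[Theorem 1]{Lie} they satisfy a $C^{1,\alpha}(\overline\Omega)$ estimate, in which $\alpha>0$ and the constant depend only on $\epsilon,\gamma,r,\Omega$ and the bounds for $F$ and $\|v_j\|_\infty$. The estimate passes to the limit, which proves the compactness.

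Now fix $f\in L^r(\Omega)$ and let $u=S(f)$, $u_h=S(f+h)$. By the above, $u_h\to u$ in $C^1(\overline\Omega)$ as $\|h\|_r\to0$. The matrix $G_P(\xi)$ vanishes for $|\xi|\leq\varphi$, and $\xi/|\xi|$ is uniformly continuous away from the origin. Hence there is $\rho'>0$ with the following property. If $\xi_0\in\R e$ for a unit vector $e$, and $|\xi-\xi_0|\leq\rho'$, then $\epsilon I+\gamma G_P(\xi)$ is within $\sigma_0$ of
\[
\big(\epsilon+\gamma\chi_{(0,1)}(|\xi|-\varphi)\big)e\otimes e+\beta(I-e\otimes e),\qquad\beta=\epsilon+\gamma|P(\xi_0)|/|\xi_0|,
\]
where $\beta=\epsilon$ if $\xi_0=0$. Choose $\rho$ so that $\|\nabla u_h-\nabla u\|_\infty\leq\rho'/2$ for $\|h\|_r\leq\rho$. Given $x_0\in\overline\Omega$, take $\xi_0=\nabla u(x_0)$ and a neighborhood on which $|\nabla u-\xi_0|\leq\rho'/2$. If $x_0\in\partial\Omega$, then $e$ can be taken normal, because $u$ vanishes on $\partial\Omega$. On this neighborhood $A[u_h]$ and, by averaging, $A[u,u_h]$ are within $\sigma_0$ of $\mathcal N_e$. By Lemma \ref{lem:local} these fields form a $p$-regular family. In particular $G_S(f)\in\mathcal L(L^r(\Omega),W_0^{1,q}(\Omega))$, and Lemma \ref{lem:suff} gives \eqref{eq:ND} at $f$.

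\emph{The case $q\geq\qs$.} Take $\tilde u\in C_c^\infty(\Omega)$ with $\nabla\tilde u=\varphi e_1$ on a ball, and disjoint balls $B_1,B_2,\dots$ inside that ball. Let $h_j\in C_c^\infty(B_j)$ come from Lemma \ref{lem:laminate}, and let $\omega_j$ come from Lemma \ref{lem:obstruction} with $M'=j\|h_j\|_\infty$. Choose $t_j>0$ below the corresponding $t_0$, and so small that $t_j\|\omega_j\|_{C^j}+t_j\|h_j\|_\infty\leq2^{-j}$. Then
\[
u=\tilde u+\sum_jt_j\omega_j\in C_c^\infty(\Omega),
\]
and $f=E(u)\in L^\infty(\Omega)$ because $P$ is Lipschitz. In $B_j$ we have $\nabla u=\varphi e_1+t_j\nabla\omega_j$, so
\[
\|\Lambda_{t_jh_j}S(f)\|_{1,q}\geq j\,\|t_jh_j\|_\infty,\qquad0<\|t_jh_j\|_\infty\to0 .
\]
By Lemma \ref{lem:second}, $S:L^r(\Omega)\to W_0^{1,q}(\Omega)$ has no Newton derivative.
\end{proof}

The last part of the proof uses no regularity of $\partial\Omega$. Together with Lemma \ref{lem:suff} it shows that $q_*\leq\qs$ for $d\geq2$. By Lemma \ref{lem:local}, $q_*=\qs$ on planar $C^1$ domains. On such domains and on intervals, that is, in the dimensions considered in \cite{AR}, the range of exponents in Theorem \ref{thm:controls} is therefore explicit and cannot be enlarged.

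\section{Solution algorithms}

We record two consequences for $Z=L^2(\Omega)$, valid on any bounded open set.

First, the reduced functional $\hat J(f)=J(S(f),f)$ of \eqref{eq:J} is Newton differentiable. Indeed, with $u=S(f)$ and $u_h=S(f+h)$,
\[
\hat J(f+h)-\hat J(f)=(u_h-u^d,u_h-u)_{L^2}+2\lambda(f+h,h)_{L^2}+O(\|h\|_2^2).
\]
By Corollary \ref{cor:energy} and the symmetry of $G_S(f)$, a Newton derivative is represented by
\[
G_S(f)(S(f)-u^d)+2\lambda f .
\]
Once the state is known, evaluating it requires one linear elliptic solve.

Second, consider the regularized source identification problem $\lambda f+S(f)=u^d$ in $L^2(\Omega)$. It has a unique solution, because $S$ is monotone and continuous on $L^2(\Omega)$. Since $G_S(f)$ is positive semidefinite, $\|(\lambda I+G_S(f))^{-1}\|\leq1/\lambda$. By Corollary \ref{cor:energy} and \cite[Theorem 8.16]{IK}, the iteration
\[
f_{j+1}=f_j-(\lambda I+G_S(f_j))^{-1}(\lambda f_j+S(f_j)-u^d)
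\]
converges locally superlinearly in $L^2(\Omega)$. No approximation of the gradient is needed.

\section{Conclusion and future research}

The control-to-state map of \eqref{eq:reg} is Newton differentiable with the true gradient in the penalty. Theorem \ref{thm:controls} shows that, below the Meyers exponent, concentration of the controls is the only obstruction. Theorem \ref{thm:states} shows that the integrability of the state gradient can be raised up to, but not including, $\qs$.

Several questions remain. The necessity in Theorem \ref{thm:controls} uses all loads in $W^{-1,q}(\Omega)$, and we do not claim it when the loads are restricted to a smaller space. For $d\geq3$ we have not determined $q_*$; sharp linear estimates in all dimensions are announced in \cite{Aga}, and any lower bound for $q_*$ enters Theorem \ref{thm:controls} directly. Finally, our results concern fixed $\gamma<\infty$. Since $\qs\downarrow2$ as $\gamma\to\infty$, the gain of integrability disappears in the limit, and Newton differentiability for the variational inequality \eqref{eq:VI} is not settled here.

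\begin{thebibliography}{99}

\bibitem{Aga} A.~Agazzi, K.~Astala, R.~Ba\~nuelos, et al., \emph{Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling--Ahlfors transform}, arXiv:2609.28311 (2026).

\bibitem{Alb} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. 100 (1991), 110--118.

\bibitem{AR} R.~Arndt and C.~N. Rautenberg, \emph{Differentiability and control of a model for granular material accumulation}, arXiv:2106.12653 (2021).

\bibitem{AIM} K.~Astala, T.~Iwaniec, and G.~Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{AIS} K.~Astala, T.~Iwaniec, and E.~Saksman, \emph{Beltrami operators in the plane}, Duke Math. J. 107 (2001), 27--56.

\bibitem{BMH} R.~Ba\~nuelos and P.~J. M\'endez-Hern\'andez, \emph{Space-time Brownian motion and the Beurling--Ahlfors transform}, Indiana Univ. Math. J. 52 (2003), 981--990.

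\bibitem{BM} T.~Betz and C.~Meyer, \emph{Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening}, ESAIM Control Optim. Calc. Var. 21 (2015), 271--300.

\bibitem{CNQ} X.~Chen, Z.~Nashed, and L.~Qi, \emph{Smoothing methods and semismooth methods for nondifferentiable operator equations}, SIAM J. Numer. Anal. 38 (2000), 1200--1216.

\bibitem{CW} C.~Christof and G.~Wachsmuth, \emph{Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems}, arXiv:2308.15289 (2023).

\bibitem{Far} D.~Faraco, \emph{Milton's conjecture on the regularity of solutions to isotropic equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 20 (2003), 889--909.

\bibitem{GMS} S.~Geiss, S.~Montgomery-Smith, and E.~Saksman, \emph{On singular integral and martingale transforms}, Trans. Amer. Math. Soc. 362 (2010), 553--575.

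\bibitem{Gro} K.~Gr\"oger, \emph{A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations}, Math. Ann. 283 (1989), 679--687.

\bibitem{IK} K.~Ito and K.~Kunisch, \emph{Lagrange Multiplier Approach to Variational Problems and Applications}, SIAM, 2008.

\bibitem{JK} D.~Jerison and C.~E. Kenig, \emph{The inhomogeneous Dirichlet problem in Lipschitz domains}, J. Funct. Anal. 130 (1995), 161--219.

\bibitem{Lie} G.~M. Lieberman, \emph{Boundary regularity for solutions of degenerate elliptic equations}, Nonlinear Anal. 12 (1988), 1203--1219.

\bibitem{Mey} N.~G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 189--206.

\bibitem{MS} S.~M\"uller and V.~\v{S}ver\'ak, \emph{Convex integration for Lipschitz mappings and counterexamples to regularity}, Ann. of Math. 157 (2003), 715--742.

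\bibitem{NPP} V.~Nesi, M.~Palombaro, and M.~Ponsiglione, \emph{Gradient integrability and rigidity results for two-phase conductivities in two dimensions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 615--638.

\bibitem{Pri} L.~Prigozhin, \emph{Variational model of sandpile growth}, European J. Appl. Math. 7 (1996), 225--235.

\bibitem{Ulb} M.~Ulbrich, \emph{Semismooth Newton methods for operator equations in function spaces}, SIAM J. Optim. 13 (2002), 805--841.

\bibitem{VN} A.~Volberg and F.~Nazarov, \emph{Heating of the Ahlfors--Beurling operator, and estimates of its norm}, St. Petersburg Math. J. 15 (2004), 563--573.

\bibitem{Wac} G.~Wachsmuth, \emph{Optimal control of quasistatic plasticity with linear kinematic hardening II: Regularization and differentiability}, Z. Anal. Anwend. 34 (2015), 391--418.

\end{thebibliography}

\end{document}
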